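# The polyhedral cost of ordering color classes by size or weight

Claude

*Autonomous unpublished manuscript*

## Abstract

Color symmetry in the assignment model of graph coloring can be reduced by giving the vertices positive weights and sorting the color classes by total weight. Unit weights and powers of two give the two independent set order models of Méndez-Díaz and Zabala. We study the convex hull of the sorted assignments of $n$ vertices to $n$ colors, without edge constraints. For powers of two it is known to have a compact extended formulation. For unit weights we prove that its extension complexity is $2^{\Theta(\sqrt n)}$ and that linear optimization over it is NP-hard. Our main result is that powers of two are asymptotically optimal. For fixed $\varepsilon>0$, all positive weights whose largest and smallest values have ratio at most $(2-\varepsilon)^n$ give extension complexity $n^{\Omega(\log n)}$.

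*Keywords:* Graph coloring; Symmetry breaking; Orbitopes; Extended formulations

## 1. Introduction

Permuting the colors of a coloring gives an equivalent coloring, and an integer program that keeps all these copies is difficult to solve. Méndez-Díaz and Zabala [13] proposed three models that discard some of them. The first requires the used colors to form an initial segment. The second sorts the color classes by size, and the third sorts them by their least vertex. They found facets for the first model and observed that the other two are difficult to characterize.

The third model has since been studied in depth. Without edge constraints its polytope is the partitioning orbitope. Kaibel and Pfetsch [10] described it completely, and Faenza and Kaibel [3] gave an extended formulation of size $O(n^2)$. We know of no corresponding result for the second model.

These two models belong to one family. Each sorts the classes by total vertex weight, with weights $1$ in one case and $2^{n-i}$ in the other. Ordering constraints of this kind are common in integer programming [4,7,19], where small weights such as $1$, $i$ or $i^2$ avoid the numerical trouble caused by powers of two. This suggests the following question.

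*How small can the weights be if the sorted assignments are to have a compact linear description?*

Let $P(a)$ be the convex hull of the assignments sorted by positive real weights $a_1,\dots,a_n$, with no edge constraints. Let $W$ be the ratio of the largest weight to the smallest, and let xc denote extension complexity. We prove the following.

- For unit weights, $\operatorname{xc}(P(a))=2^{\Theta(\sqrt n)}$ and linear optimization is NP-hard. The same holds for the size order model on a graph made of $n/2$ disjoint, consecutively labeled edges, where the other two models are compact (Proposition 4).
- For all weights, $\operatorname{xc}(P(a))\ge 2^{\Omega(\sqrt{n/\log 2W})}$ (Proposition 3).
- If $W\le(2-\varepsilon)^n$ with $\varepsilon>0$ fixed, then $\operatorname{xc}(P(a))\ge n^{\Omega(\log n)}$. Polynomial extension complexity requires $W\ge 2^{\,n-n^{1-\Omega(1)}}$ (Proposition 7).
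- Some weights with $W=2^{\,n-(1-o(1))\log^2n}$ give polynomial extension complexity (Proposition 8).

Thus the least number of bits that integer weights need for a compact formulation is $(1-o(1))n$.

Earlier hardness results for symmetry breaking change the setting. They allow several colors per vertex [9], or choose a difficult symmetry group for a given ordering [14]. Here we keep the matrices and the group of the tractable orbitope and change only the weights. Hojny [6] bounds the coefficients needed to formulate a given set, whereas our set varies with the weights.

Three ideas in our proofs are borrowed. Ties between classes act like the equal-flow constraints whose hardness was shown by Sahni [18]. We find ties by the counting argument of Erdős for distinct subset sums [2]. Encoding many bits in one choice among many options was used for extension complexity by Gajarský, Hliněný and Tiwary [5].

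Section 2 defines the models. Section 3 treats weights of which many are nearly equal, and Section 4 treats all weights below the powers of two. Section 5 contains the upper bound, a semidefinite version and open questions.

We use the following notation. Logarithms are to base 2, $[n]=\{1,\dots,n\}$, and $a(S)=\sum_{i\in S}a_i$. The stability number of $G$ is $\alpha(G)$. The *extension complexity* of a polytope is the least number of inequalities in a linear system, with additional variables allowed, that projects onto it. We write $Q\preceq P$ if $Q$ is an affine image of a face of $P$. This relation is transitive and implies $\operatorname{xc}(Q)\le\operatorname{xc}(P)$. We need three published results.

- **(R1)** The perfect matching polytope of $K_m$, $m$ even, has extension complexity $2^{\Omega(m)}$ [17]. Hence so does the matching polytope $\mathrm{MATCH}(m)$ of $K_m$, for all large $m$.
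- **(R2)** The correlation polytope $\mathrm{COR}(N)=\operatorname{conv}\{yy^T:y\in\{0,1\}^N\}$ has extension complexity at least $(3/2)^N$ [11].
- **(R3)** For polytopes $P_1,\dots,P_s$, we have $\operatorname{xc}(\operatorname{conv}\bigcup_iP_i)\le\sum_i(\operatorname{xc}(P_i)+1)$ [1].

The number $p(n)$ of integer partitions of $n$ is $2^{O(\sqrt n)}$.

## 2. Integer programming formulations

The vertices and the colors are both numbered $1,\dots,n$, with $n\ge2$. The binary variable $x_{ij}$ equals 1 when vertex $i$ has color $j$, and

$$\sum_{j=1}^n x_{ij}=1\qquad\forall i\in[n].\tag{1}$$

A *coloring* is a binary solution of (1). It is *proper* for a graph $G$ if adjacent vertices have different colors.

### 2.1. Color order and independent set order models

Following the descriptions in [13, Section 2], we consider the convex hulls of three sets of proper colorings.

- $\mathcal{CP}(G)$: the used colors form an initial segment.
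- $\mathcal{CP}1(G)$: the class sizes are non-increasing.
- $\mathcal{CP}2(G)$: the nonempty classes come first and are sorted by their least vertex.

The models in [13] also have variables $w_j$ for the colors in use. We project these out, so our lower bounds apply to the original polytopes as well.

### 2.2. Weight order model

Given $a\in\mathbb R^n_{>0}$, call a coloring *sorted* if

$$\sum_{i=1}^n a_ix_{ij}\ \ge\ \sum_{i=1}^n a_ix_{i,j+1}\qquad\forall\,1\le j\le n-1.\tag{2}$$

Every coloring becomes sorted after a permutation of the colors. Define

$$P(a)=\operatorname{conv}\{x\in\{0,1\}^{n\times n}: x\text{ satisfies (1) and (2)}\}.$$

For the edgeless graph, $P(a)$ is $\mathcal{CP}1$ when all $a_i=1$, and it is $\mathcal{CP}2$ when $a_i=2^{n-i}$. Its valid inequalities hold for the sorted proper colorings of every graph.

Restricting each vertex to a *list* of colors sets some variables to zero, so it defines a face of each of these polytopes.

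## 3. The weight order polytope

### 3.1. Basic properties

Let $W=\max_ia_i/\min_ia_i$. Let $\rho$ be the largest number of weights, counted with multiplicity, in an interval of the form $[t,5t/4]$.

**Proposition 1.** *The following hold.*

(a) $\rho\ge n/(4\log 2W)$.

(b) *Let $a_1\le\dots\le a_n$ and $\Delta=4\rho\lceil\log n\rceil$. Then $a_{i+\Delta}>a_1+\dots+a_i$ whenever $i+\Delta\le n$.*

**Proof.** Since $(5/4)^4>2$, at most $4\log W+1$ intervals $[t,5t/4]$ suffice to cover all weights. This gives (a). For (b), the definition of $\rho$ gives $a_{i+\rho}>\frac54a_i$. Iterating, we obtain $a_{i+\Delta}>na_i$. □

### 3.2. Nearly equal weights

In this subsection we rename the first $3m+1$ colors. The first is called $0$. The others are the pairs $(u,r)\in[m]\times[3]$, in lexicographic order.

**Proposition 2.** *Let $\rho\ge3m^2+9m$. There are $3m$ vertices, called free, and a precoloring of all other vertices with the following property. Give each free vertex color $0$ or a color $(u,r)$, and let $\ell(u,r)$ count the free vertices of color $(u,r)$. If $\ell(u,1)\le1$ for all $u$, then the coloring is sorted if and only if*

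$$\ell(u,1)\ge\ell(u,2)\ge\ell(u,3)\qquad\forall u\in[m].\tag{3}$$

**Proof.** Scale the weights so that $3m^2+9m$ of them lie in $[1,5/4]$, and reserve $3m$ of these vertices for color $0$. List the other $3m^2+6m$ by non-increasing weight. Cut the list into consecutive segments

$$U_1,\ V_1,\ U_2,\ V_2,\ U_3,\ R_1,\dots,R_m,$$

where $|U_r|=m$, $|V_1|=|V_2|=3m$ and $|R_u|=6(m-u)$.

The *spread* of a segment is its largest weight minus its smallest. The free vertices are those of whichever of $V_1,V_2$ has the smaller spread, and we call this spread $\sigma$. Color $(u,r)$ receives the $u$th vertex of $U_r$ and the vertices of $R_u$ in positions congruent to $r$ modulo 3. Every remaining vertex that is not free receives color $0$.

Let $\beta(u,r)$ be the precolored weight of $(u,r)$. For $r=1,2$,

$$\sigma\le\beta(u,r)-\beta(u,r+1)\le1/4.\tag{4}$$

Indeed, pair the vertices of these two colors in list order. The difference is then a sum of lengths of non-overlapping subintervals of $[1,5/4]$, and the first of them contains the weights of $V_r$.

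Next we check the comparisons not covered by (3). Color $(u,3)$ has two more vertices from $R_u$ than color $(u+1,1)$ has from $R_{u+1}$, and each is at least as heavy as any vertex of $R_{u+1}$. Hence $\beta(u,3)-\beta(u+1,1)\ge2-1/4$, which exceeds the weight of a free vertex. Also, color $0$ weighs at least $3m$, while color $(1,1)$ has at most $2m$ vertices and weighs at most $5m/2$. So these comparisons always hold.

Finally, let $r\in\{1,2\}$ and suppose $\ell(u,r)\le1$.

- If $\ell(u,r+1)\le\ell(u,r)$, the free vertices favor color $(u,r+1)$ by at most $\sigma$. By (4), the two colors are in order.
- If $\ell(u,r+1)>\ell(u,r)$, the free vertices favor color $(u,r+1)$ by at least $3/4$. By (4), the two colors are out of order.

Applying this for $r=1$ and then for $r=2$ proves the claim. □

**Proposition 3.**

(a) *There is an absolute constant $c>0$ such that, for all positive weights,*

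$$\operatorname{xc}(P(a))\ \ge\ 2^{c\sqrt\rho}\ \ge\ 2^{(c/2)\sqrt{n/\log 2W}}.$$

(b) *Fix $0<\delta\le1$. For each $n$, fix positive integer weights with $\log W\le n^{1-\delta}$, computable in time polynomial in $n$. Then maximizing a 0/1 objective over $P(a)$ is NP-hard.*

**Proof.** In both parts we use the precoloring of Proposition 2. Free vertices that are not mentioned receive color $0$.

(a) Take the largest $m$ with $3m^2+9m\le\rho$. Label $m$ free vertices $1,\dots,m$, and give vertex $u$ the list

$$\{(u,1)\}\cup\{(v,2):v\ne u\}.$$

By (3), such a coloring is sorted exactly when each color $(v,2)$ contains at most one free vertex, and contains one only if $v$ has color $(v,1)$. Therefore

$$y_{uv}=x_{u,(v,2)}+x_{v,(u,2)}$$

is the incidence vector of a matching of $K_m$. Conversely, given a matching, put $u$ in $(v,2)$ for each of its edges $uv$ with $u<v$. Put every other labeled vertex $v$ in $(v,1)$. This coloring is sorted and maps to the given matching.

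Thus $\mathrm{MATCH}(m)\preceq P(a)$, and (R1) gives the first inequality for large $\rho$. For bounded $\rho$ we decrease $c$, since $P(a)$ has at least two vertices. The second inequality follows from Proposition 1(a).

(b) We reduce from three-dimensional matching [12]. An instance has disjoint sets $Y_1,Y_2,Y_3$ of size $q$ and $m\ge q$ triples. Since $\rho\ge n^\delta/8$, some $n$ polynomial in $m$ satisfies $\rho\ge3m^2+9m$.

Identify the $3q$ elements with free vertices. An element of $Y_r$ may take color $(u,r)$ when it belongs to triple $u$. For each $r$ we have $\sum_u\ell(u,r)=q$, so (3) can hold only with equality throughout. Hence a sorted coloring that respects the lists exists if and only if some triples partition the elements. To decide this, maximize the number of vertices that respect their list or their precolor. □

For fixed $s\ge0$, the weights $a_i=i^s$ have $\rho=\Theta(n)$. They all give extension complexity $2^{\Omega(\sqrt n)}$.

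### 3.3. The size order model

For even $n$, let $M_n$ be the graph with edges $\{1,2\},\{3,4\},\dots,\{n-1,n\}$.

**Proposition 4.**

(a) *Every graph $G$ with at least two vertices satisfies $\operatorname{xc}(\mathcal{CP}1(G))\ge2^{\Omega(\sqrt{\alpha(G)})}$.*

(b) *Let $G$ be edgeless or $M_n$. Then $\operatorname{xc}(\mathcal{CP}1(G))=2^{\Theta(\sqrt n)}$, while $\mathcal{CP}(G)$ and $\mathcal{CP}2(G)$ have polynomial extension complexity.*

(c) *For either family in (b), maximizing a 0/1 objective over $\mathcal{CP}1(G)$ is NP-hard and can be done in time $2^{O(\sqrt n)}$. Under the Exponential Time Hypothesis it cannot be done in time $2^{o(\sqrt n)}$.*

**Proof.** (a) Use unit weights, and choose the $3m^2+9m$ vertices of Proposition 2 inside a maximum stable set. Delete color $0$, and give each vertex that would have received it a private color after $(m,3)$. All colors $(u,r)$ are nonempty, so these singleton classes respect the order. The resulting colorings are proper, and (3) still characterizes the sorted ones. The proof of Proposition 3(a) now applies with $m=\Theta(\sqrt{\alpha(G)})$.

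(b) The lower bound follows from (a). For the upper bound, fix a partition $\lambda$ of $n$, padded with zeros. Consider (1) together with

$$x\ge0,\qquad \sum_ix_{ij}=\lambda_j\quad\forall j,\qquad x_{ij}+x_{i'j}\le1\quad\forall\{i,i'\}\in E,\ \forall j.$$

The edges of $G$ are disjoint, so this is a network flow system with integral data. It therefore describes the convex hull of the proper colorings with class sizes $\lambda$. Now apply (R3) to these $p(n)$ polytopes.

For $\mathcal{CP}(G)$ only $n$ flow polytopes are needed. In the $k$th, the first $k$ column sums are at least 1 and the others are 0.

For $\mathcal{CP}2(G)$, color the vertices in order, remembering the number of colors opened and the color of the last vertex. The feasible colorings are the source–sink paths of an acyclic digraph with $O(n^4)$ arcs. Its unit flows give an extended formulation.

(c) The algorithm solves the $p(n)$ flow problems in (b). The reduction in Proposition 3(b), modified as in (a), uses $n=O(m^2)$ vertices. Under the Exponential Time Hypothesis, three-dimensional matching with $m$ triples has no $2^{o(m)}$ algorithm [8]. □

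## 4. Weights below the powers of two

Proposition 3 gives no superpolynomial bound for weights such as $a_i=1.99^i$, where $\rho=1$. For such weights we will find only about $\log n$ pairs of sets that are almost tied. We then let each tie choose among polynomially many positions in the color order, so that it carries $\Omega(\log n)$ bits.

### 4.1. Ladders

Let $m,D\ge2$. We now call the first color $0$, and name the next $3mD$ colors $(u,p,r)\in[m]\times[D]\times[3]$, in lexicographic order.

An *$(m,D)$-ladder* is a sequence of disjoint nonempty vertex sets, called *blocks*. It begins with a singleton $\{z\}$. Then, for $u=1,\dots,m$ in turn, it contains:

- a singleton $\{h_c\}$ for each color $c=(u,p,r)$ with $p<D$, in color order;
- one block $A_u\cup B_u$, where $A_u\cap B_u=\emptyset$;
- a singleton $\{l_c\}$ for each color $c=(u,p,r)$, in color order.

The last block $\Gamma$ has one vertex $g(u,p;v,q)$ for each $u<v$ in $[m]$ and each $p,q\in[D]$. We require two conditions.

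- **(L1)** Each vertex of a block is heavier than the union of all later blocks.
- **(L2)** For each $u$, $\ 0\le a(A_u)-a(B_u)<\min_{g\in\Gamma}a_g$.

These conditions imply that $A_u$ and $B_u$ are both nonempty. A ladder has more than $3mD$ vertices, so all the named colors exist.

**Proposition 5.** *If the weights contain an $(m,2^d)$-ladder, then $\mathrm{COR}(md)\preceq P(a)$.*

**Proof.** Put $D=2^d$. Let $F_0$ be the face given by the following lists.

| Vertex | List |
|---|---|
| $h_c$ | $0,\ c$ |
| $l_c$ with $c=(u,p,1)$ or $(u,p,2)$ | $0,\ c$ |
| $l_c$ with $c=(u,p,3)$ | $c$ |
| a vertex of $A_u$ | $(u,p,1)$, $p\in[D]$ |
| a vertex of $B_u$ | $(u,p,2)$, $p\in[D]$ |
| $g(u,p;v,q)$ | $0,\ (u,p,2),\ (v,q,2)$ |
| $z$ and all vertices outside the ladder | $0$ |

Say that $h_c$ or $l_c$ is *present* if it has color $c$. We pass to smaller faces in four steps. Each step makes tight some inequalities that are valid on the preceding face. It suffices to check validity on the colorings in that face.

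(a) *Choosing a position.* Let $c,c'$ be consecutive colors with the same first coordinate $u$ and with second coordinates below $D$. If $h_c$ is absent, color $c$ contains only vertices from blocks after $\{h_{c'}\}$. By (L1) and (2), $h_{c'}$ is then absent too. Thus

$$x_{h_{c'},c'}\le x_{h_c,c}$$

is valid on $F_0$. Let $F_1$ be the face where equality holds whenever $c$ and $c'$ also have the same second coordinate.

On $F_1$, the three vertices $h_{(u,p,r)}$ have a common presence indicator $t_{u,p}$. Put $t_{u,0}=1$ and $t_{u,D}=0$. The sequence $t_{u,0},\dots,t_{u,D}$ is non-increasing. Hence the affine function

$$\pi_u=1+\sum_{p=1}^{D-1}t_{u,p}$$

takes a value in $[D]$ at each coloring, and $t_{u,p}=1$ exactly when $p<\pi_u$.

(b) *Keeping the tie together.* Suppose that $i\in A_u\cup B_u$ has color $(u,p,r)$ with $p\ge2$. The earlier color $c=(u,p-1,3)$ weighs at least $a_i$. It can contain only $h_c$ and $l_c$, and $l_c$ is lighter than $i$. So $h_c$ is present and $p\le\pi_u$. Therefore

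$$\sum_{p=1}^Dp\,x_{i,(u,p,r)}\le\pi_u$$

is valid on $F_1$, with $r=1$ for $i\in A_u$ and $r=2$ for $i\in B_u$. Let $F_2$ be the face where all these inequalities are tight. On $F_2$, all of $A_u$ has color $(u,\pi_u,1)$ and all of $B_u$ has color $(u,\pi_u,2)$.

(c) *Filling the later positions.* Let $c=(u,p,r)$ with $r\in\{1,2\}$ and $p>\pi_u$. On $F_2$, color $c$ can contain only $l_c$ and vertices of $\Gamma$. It precedes the color of $l_{(u,p,3)}$, which outweighs $\Gamma$. So $l_c$ is present. It follows that

$$x_{l_c,c}\ge1-t_{u,p-1}$$

is valid on $F_2$ for all $p\in[D]$ and $r\in\{1,2\}$. Let $F_3$ be the face where these inequalities are tight. On $F_3$, such a vertex $l_c$ is present exactly when $p>\pi_u$.

(d) *Recording pairs of positions.* On $F_3$, color $(u,\pi_u,1)$ is exactly $A_u$, and color $(u,\pi_u,2)$ contains $B_u$. By (L2), the latter color contains no vertex of $\Gamma$. Hence $g(u,\pi_u;v,\pi_v)$ has color $0$, and

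$$\sum_{p,q}x_{g(u,p;v,q),0}\ge1$$

is valid on $F_3$ for all $u<v$. Let $F_4$ be the face where these inequalities are tight. Every coloring in $F_4$ satisfies

$$x_{g(u,p;v,q),0}=1\iff \pi_u=p\text{ and }\pi_v=q.\tag{5}$$

We claim that every $\pi\in[D]^m$ occurs on $F_4$. Color the vertices outside $\Gamma$ as the lists and steps (a)–(c) prescribe. Give $g(u,p;v,q)$ color $(u,p,2)$ if $p\ne\pi_u$. Otherwise give it color $(v,q,2)$ if $q\ne\pi_v$, and color $0$ if $q=\pi_v$.

Color $0$ contains $z$, so it is the heaviest. For each color $c=(u,p,r)$, the earliest block that meets it is

- $\{h_c\}$, if $p<\pi_u$;
- $A_u\cup B_u$, if $p=\pi_u$ and $r\le2$;
- $\{l_c\}$, otherwise.

These blocks advance strictly along the color order, except between $(u,\pi_u,1)$ and $(u,\pi_u,2)$. Those two classes are exactly $A_u$ and $B_u$, and they are in order by (L2). All other consecutive classes are in order by (L1), and the unnamed colors are empty. So the coloring is sorted. It satisfies all the equalities above, which proves the claim.

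Finally, identify $[D]$ with $\{0,1\}^d$, and let $y\in\{0,1\}^{md}$ be the concatenation of $\pi_1,\dots,\pi_m$. Each entry of $yy^T$ is a function of one pair $(\pi_u,\pi_v)$ with $u<v$. By (5), it is a fixed linear combination of the variables $x_{g(u,p;v,q),0}$. This linear map sends $F_4$ onto $\mathrm{COR}(md)$. □

### 4.2. Existence of ladders

**Proposition 6.** *There is an absolute constant $n_0$ such that the following holds for $n\ge n_0$. Suppose that*

$$n^{-1/10}\le\varepsilon\le1,\qquad W\le2^{(1-\varepsilon)n},\qquad\rho\le\log^4n.$$

*Then the weights contain an $(m,2^d)$-ladder with*

$$m\ge\frac{\log n}{32\log(2/\varepsilon)},\qquad d=\Big\lfloor\frac{\log n}{5}\Big\rfloor.$$

**Proof.** Relabel the vertices so that $a_1\le\dots\le a_n$.

We first find a long stretch of slow growth. Let $i_0$ maximize $\log a_i-(1-\varepsilon/2)i$. Comparing with $i=1$ gives

$$(1-\varepsilon/2)(i_0-1)\le\log W\le(1-\varepsilon)n\le(1-\varepsilon/2)^2n.$$

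So at least $\varepsilon n/2$ indices are $i_0$ or larger. Call vertex $i_0+t$ the vertex of *rank* $t$, and scale the weights so that $a_{i_0}=1$. By the choice of $i_0$,

$$1\le a_{i_0+t}\le2^{(1-\varepsilon/2)t}\qquad(0\le t\le n-i_0).\tag{6}$$

Set

$$K=\lceil8/\varepsilon\rceil,\qquad m=\Big\lfloor\frac{\log n}{4\log K}\Big\rfloor,\qquad D=2^d,\qquad T_s=K^s\lceil\sqrt n\rceil,$$

and take $\Delta$ from Proposition 1(b). For large $n$ we have $8\le K\le9/\varepsilon\le n^{1/8}$, so $2\le m\le\log n$. Since $\log K\le4\log(2/\varepsilon)$, the stated lower bound on $m$ follows.

We also have $D\le n^{1/5}$, $\Delta=O(\log^5n)$ and $T_m=O(n^{3/4})$. Thus, for large $n$ and uniformly in $\varepsilon$,

$$\binom m2D^2\le T_0,\qquad(3D+1)\Delta\le T_0,\qquad T_m+\Delta<\varepsilon n/2-1.\tag{7}$$

In particular, all ranks used below exist.

Choose $\Gamma$ among the ranks below $T_0$, and let $z$ have rank $T_m+\Delta$. For $u\in[m]$ put $T=T_{m-u}$. We choose the blocks belonging to $u$ among the ranks in $[T,KT)$, as follows.

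- The vertices $l_c$ have ranks $T+j\Delta$, for $1\le j\le3D$.
- The sets $A_u$ and $B_u$ lie in the rank interval $I=[2T,(K-1)T)$.
- The vertices $h_c$ have ranks $(K-1)T+j\Delta$, for $1\le j\le3(D-1)$.

Within each group of singletons, higher ranks go to earlier colors. By (7), every vertex of a block has rank at least $\Delta$ above all vertices of later blocks. Proposition 1(b) gives (L1).

It remains to choose $A_u$ and $B_u$. Put $H=2^{(1-\varepsilon/2)KT}$. By (6), all subsets of $I$ have weight in $[0,nH)$. This range is covered by at most $2nH$ half-open intervals of length 1. Since $\varepsilon K/2\ge4$ and $T\ge\sqrt n$, the number of subsets of $I$ is

$$2^{(K-3)T}\ge2^TH>2nH.$$

So two different subsets have weights that differ by less than 1. Remove their intersection, and call the resulting sets $A_u$ and $B_u$, with $a(A_u)\ge a(B_u)$. Their union is nonempty. Every vertex of $\Gamma$ weighs at least 1, so (L2) holds. □

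### 4.3. The threshold

**Proposition 7.** *There are absolute constants $c>0$ and $n_0$ with the following property. If $n\ge n_0$, $n^{-1/10}\le\varepsilon\le1$, and $a\in\mathbb R^n_{>0}$ satisfies $W\le2^{(1-\varepsilon)n}$, then*

$$\operatorname{xc}(P(a))\ \ge\ n^{\,c\log n/\log(2/\varepsilon)}.$$

*Consequently, for every $C>0$ there is $\delta>0$ such that, for all large $n$,*

$$\operatorname{xc}(P(a))\le n^C\quad\Longrightarrow\quad W>2^{\,n-n^{1-\delta}}.$$

**Proof.** If $\rho>\log^4n$, Proposition 3(a) gives $\operatorname{xc}(P(a))\ge2^{\Omega(\log^2n)}$. This suffices because $\log(2/\varepsilon)\ge1$. Otherwise, Propositions 5 and 6 together with (R2) give

$$\operatorname{xc}(P(a))\ge(3/2)^{md}=2^{\Omega(\log^2n/\log(2/\varepsilon))}.$$

For the consequence, fix $0<\delta<\min\{1/10,c/C\}$ and take $\varepsilon=n^{-\delta}$. If $W\le2^{n-n^{1-\delta}}$, the first part applies with exponent $c\log n/(1+\delta\log n)$. This exceeds $C$ for large $n$. □

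## 5. Final results and conclusions

The weights $2^{n-i}$ show that the base 2 in Proposition 7 is best possible. The next result shows that some lower-order loss in the exponent is also unavoidable.

**Proposition 8.** *For $1\le r<n$ there are positive integer weights with $W=(r+1)2^{n-r-1}$ and $\operatorname{xc}(P(a))\le n^{O(1)}2^{O(\sqrt r)}$. In particular, $r=\lfloor\log^2n\rfloor$ gives polynomial extension complexity with $W=2^{\,n-(1-o(1))\log^2n}$.*

**Proof.** Take $r$ light vertices of weight 1. Take $n-r$ heavy vertices of weights $(r+1)2^i$, for $0\le i<n-r$. Different sets of heavy vertices differ in weight by more than the total light weight. Hence a coloring is sorted exactly when, for some $k$, the following two conditions hold.

- The heavy vertices use precisely the colors $1,\dots,k$, and these classes are sorted by their heaviest vertex.
- The numbers of light vertices in colors $k+1,\dots,n$ are non-increasing.

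Fix $k$ and these numbers. There are at most $n(r+1)p(r)$ choices. For each choice, the heavy part has a path formulation of polynomial size, as in Proposition 4(b). The light part is a transportation polytope, and the two parts are independent. Apply (R3) to the resulting products. □

All our lower bounds come from faces and affine images, so they also transfer to semidefinite lifts. Two recent preprints supply the required inputs. By [15], the perfect matching polytope of $K_m$ needs semidefinite lifts of size $2^{\Omega(m)}$. By [16, Main Theorem 4], for every large $N$ some graph on $N$ vertices has a stable set polytope that needs size $2^{\Omega(N)}$. That polytope is a projection of the face of $\mathrm{COR}(N)$ on which the edge entries vanish. Granting these two results, the extension complexity bounds of Propositions 3, 4 and 7 hold for semidefinite extended formulations too.

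Our results give one reason why the size order model resisted the analysis in [13]: it is already difficult before any edge is added. No positive weights of ratio at most $(2-\varepsilon)^n$ restore a compact formulation. These are statements about exact convex hulls. They do not predict the running time of a cutting plane algorithm on particular instances.

Two questions remain. For a sufficiently large constant $C$, the least value of $\log W$ that permits extension complexity $n^C$ lies between $n-n^{1-\delta}$ and $n-(1-o(1))\log^2n$, and we do not know its second-order term. We also do not know whether any weights with $W\le(2-\varepsilon)^n$ attain quasi-polynomial extension complexity.
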